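# Sharp step-size thresholds for consensus-based optimization with a mini-batch gradient step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Wu and Bian added a forward-difference gradient step to discrete consensus-based optimization (CBO). To save function evaluations, they proposed applying it to only a random mini-batch of the particles. We ask what this shortcut does to the limit of the algorithm. Let $\kappa$ be the Kesten exponent of the multiplicative noise, let the step sizes $\alpha_k$ be nonincreasing and summable, and let $m_*$ be the largest $m\le d$ with $\sum_k\alpha_k^{m\kappa}=\infty$. We show that, under a nondegeneracy condition on the gradient estimator, $m_*$ is the number of coordinates that the swarm remains able to change at once. First, the full-batch method always has a consensus point, whereas the mini-batch method almost surely has none if $m_*\ge1$. Second, when the reference point is the best particle, its value converges almost surely to that of a point which cannot be improved by changing any $m_*$ coordinates, and $m_*$ cannot be replaced by $m_*+1$. In particular, the method reaches the global minimum of every admissible Lipschitz function from all initial data if and only if $\sum_k\alpha_k^{d\kappa}=\infty$. Third, we prove upper and lower bounds on the failure probability that match up to constants in the exponent. The results hold for every fixed number $N\ge2$ of particles.

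## 1 Introduction

Consensus-based optimization [1, 2] is a derivative-free particle method for the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1.1}$$
where $f$ may be nonconvex and nonsmooth. The particles drift toward a weighted average of their positions, and they explore through a noise proportional to their distance from that average. Exploration therefore stops when the swarm collapses, whether or not it has found a minimizer.

One line of research proves global convergence in the mean-field limit, or with a number of particles that grows with the required accuracy [3, 4]. For additively separable objectives, Bonandin, Riedl and Veneruso [5] show that the cost of anisotropic CBO is governed by the dimension of the largest component. Long-time guarantees are available for mean-field or large swarms with a nonvanishing diffusion [6, 7, 8]. A second line, started by Ha, Jin and Kim [9] and continued in [10, 11], keeps $N$ fixed. It proves convergence to a consensus point $x_\infty$ and, for well-prepared initial data, bounds the essential infimum of $f(x_\infty)$. Such a bound describes the best possible run.

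Wei, Wu and Bian [12] extend the second line to the ESCBO algorithm
$$x^{i,k+1}=x^{i,k}-\lambda(x^{i,k}-\bar x^k)-(x^{i,k}-\bar x^k)\odot\eta^k-\alpha_k\,g(x^{i,k}).$$
Here $\bar x^k$ is the weighted average, $\eta^k\sim\mathcal N(0,\delta^2I_d)$ is shared by all particles, $g$ is a forward-difference gradient, and $\sum_k\alpha_k<\infty$. To train neural networks, they use a fast version, FESCBO, in which only $b$ randomly chosen particles take the gradient step. That version is presented as a way of reducing cost and is not analyzed.

We ask whether the mini-batch changes which points the algorithm can end at. Since the gradient steps have finite total length, one might expect that it does not. However, a step taken by only some of the particles reopens a collapsed swarm to a width of order $\alpha_k$. The noise amplifies this width to order one with probability about $\alpha_k^\kappa$, where $\kappa>0$ solves
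$$\mathbb E|1-\lambda-\eta^k_l|^\kappa=1.$$
The coordinates have independent noises, so such a *burst* occurs in $m$ coordinates at once with probability about $\alpha_k^{m\kappa}$. This suggests studying
$$m_*:=\max\Big\{m\in\{0,\dots,d\}:\ \sum_k\alpha_k^{m\kappa}=\infty\Big\}.\tag{1.2}$$

**Contributions.** We prove that $m_*$ governs the long-time behavior.

- With a full batch, the particles converge to a common point whenever $\kappa$ exists. With a smaller batch, they reach consensus if $m_*=0$, and almost surely have no common limit if $m_*\ge1$ (Theorem 4.5).
- If $m_*\ge1$, the best value converges to the value of a point that is globally optimal with respect to every set of $m_*$ coordinates (Theorem 5.2). Strict local minimizers with the strict form of this property can trap the algorithm (Theorem 5.3). This gives $d$ necessary and sufficient step-size conditions, the last of which characterizes global convergence (Corollary 5.5). They do not depend on $N$, on $b<N$, or on the barrier heights of $f$.
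- If $f$ can always be improved by changing $m$ coordinates, the probability of missing a given accuracy after $n$ iterations is at most $C\exp(-c\sum_{k<n}\alpha_k^{m\kappa})$. The order of the exponent is optimal (Theorem 6.1).

The last two items concern the inverse temperature $\beta=\infty$, at which $\bar x^k$ is the best particle. This rule is used in [13], and the benchmark comparisons and network experiments of [12] approximate it with $\beta=10^{20}$. The existence of bursts also requires that the gradient estimator not vanish. An arbitrarily small randomization of the difference interval ensures this for all $f$ without flat axis-parallel segments. Remark 5.1 states what we obtain for a fixed interval.

Several of the ideas come from elsewhere. Power tails of random affine recursions are due to Kesten [14] and Goldie [15], and Hodgkinson and Mahoney [16] point out their role in exploration by stochastic optimizers. Berkolaiko and Rodkina [17] prove that a scalar recursion with $\kappa$-summable forcing tends to zero, and conjecture the converse. Their theorem is essentially our case $m_*=0$. A single polynomial cooling threshold is known for one-dimensional Lévy flights [18], and heavy-tailed jumps are added to CBO explicitly in [19]. A hierarchy of escape times, indexed by the number of successive jumps required, appears for clipped heavy-tailed gradient descent in [20]. In our setting the noise is Gaussian, the forcing is bounded and depends on the state, and bursts in different coordinates must peak at the same iteration. The main technical result, Proposition 4.3, bounds the probability of this from below with no logarithmic loss.

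Section 2 collects the tools and Section 3 describes the algorithm. Consensus and bursts are studied in Section 4, almost sure convergence in Section 5, and the failure probability in Section 6.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\odot$ for the Hadamard product, and $e_l$ for the coordinate vectors. The norm $\|\cdot\|$ is the maximum norm, and $\mathcal B_r(x)$ is its open ball. We set $f^*=\min f$. Positive constants $c,C$ may change from line to line, but never depend on a time index.

Let $\mathcal C_m$ be the set of vectors with at most $m$ nonzero coordinates.

**Definition 2.1.** A point $x$ is *$m$-optimal* if $f(x+z)\ge f(x)$ for all $z\in\mathcal C_m$. The set of such points is denoted by $\mathcal M_m$. A point $x$ is a *trap of order $m$* if it is a strict local minimizer and $f(x+z)>f(x)$ for all $z\in\mathcal C_m\setminus\{0\}$.

There is no restriction on the size of $z$. Hence
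$$\mathbb R^d=\mathcal M_0\supset\mathcal M_1\supset\dots\supset\mathcal M_d=\arg\min f.$$

### 2.2 Probabilistic tools

**Proposition 2.2** (conditional Borel–Cantelli lemma [21, Theorem 4.3.4]). *Let $\{\mathcal G_n\}$ be a filtration and let $E_n\in\mathcal G_{n+1}$. Almost surely, $E_n$ occurs infinitely often if and only if $\sum_n\mathbb P(E_n\mid\mathcal G_n)=\infty$.*

**Proposition 2.3** (Harris inequality, see [22]). *If $F_1,\dots,F_n$ are decreasing events in finitely many independent real random variables, then $\mathbb P(\bigcap_kF_k)\ge\prod_k\mathbb P(F_k)$.*

**Proposition 2.4** ([14], [15, Theorem 4.1]). *Let $a_1,a_2,\dots$ be positive i.i.d. random variables with a density. Suppose that $\mathbb Ea_1^\kappa=1$ and $\mathbb E[a_1^\kappa\log^+a_1]<\infty$ for some $\kappa>0$. Then $R=\sum_{u\ge0}a_1\cdots a_u$ satisfies $\mathbb P(R>t)\le Ct^{-\kappa}$ for all $t>0$.*

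### 2.3 Gradient estimation

Fix $\underline\sigma>0$. For $s\ge\underline\sigma$, define
$$g_l(x,s)=\frac{f(x+se_l)-f(x)}{s},\qquad l\in[d].$$
If $f$ is $L$-Lipschitz, then, as in [12],
$$|g_l(x,s)|\le L,\qquad |g_l(x,s)-g_l(y,s)|\le L_g\|x-y\|,\qquad L_g:=2L/\underline\sigma.\tag{2.1}$$
The difference intervals $\sigma_k\ge\underline\sigma$ will be i.i.d. The constant interval of [12] is a special case.

**Definition 2.5.** A point $x$ is *regular* if $\mathbb P\big(g_l(x,\sigma_0)\neq0\text{ for all }l\in[d]\big)>0$.

**Lemma 2.6.** *Let $\sigma_0$ be uniform on an interval of positive length. If $f$ is continuous and is not constant on any axis-parallel segment, then every point is regular.*

*Proof.* For each $l$, the set $\{s:g_l(x,s)\ne0\}$ is open and dense in the interval. The intersection of these $d$ sets is therefore open and nonempty. ∎

## 3 A CBO algorithm with a mini-batch gradient step

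**Algorithm 1.** The inputs are points $x^{1,0},\dots,x^{N,0}\in\mathbb R^d$ with $N\ge2$, a batch size $b\in[N]$, parameters $\lambda,\delta>0$ and $\beta\in(0,\infty]$, and step sizes $\alpha_k$. For $k=0,1,\dots$:

1. If $\beta<\infty$, set $\bar x^k=\sum_ix^{i,k}e^{-\beta f(x^{i,k})}\big/\sum_ie^{-\beta f(x^{i,k})}$. If $\beta=\infty$, let $\bar x^k$ be the position of the first particle with the smallest value of $f$.
2. Draw $\eta^k\sim\mathcal N(0,\delta^2I_d)$, a uniform subset $S_k\subset[N]$ of size $b$, and $\sigma_k$, independently of each other and of the past. Put $A^k_l=1-\lambda-\eta^k_l$.
3. For $i\in[N]$, set
$$x^{i,k+1}=\bar x^k+A^k\odot(x^{i,k}-\bar x^k)-\alpha_k\mathbf 1_{\{i\in S_k\}}\,g(x^{i,k},\sigma_k).\tag{3.1}$$

For finite $\beta$ and constant $\sigma_k$, this is ESCBO if $b=N$ and FESCBO if $b<N$. The initial points are deterministic and may coincide. The almost sure results extend to random initial points by conditioning.

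Let $\mathcal F_k$ be generated by the draws of iterations $0,\dots,k-1$, and let $A$ denote a copy of $A^k_l$. The following assumptions are in force from now on.

**Assumption 1.** The function $f$ is $L$-Lipschitz, and $f(x)\to\infty$ as $\|x\|\to\infty$.

**Assumption 2.** We have $\mathbb E\log|A|<0$. The step sizes are positive, nonincreasing and summable.

The function $s\mapsto\mathbb E|A|^s$ is strictly convex, equals $1$ with negative slope at $s=0$, and tends to infinity. Hence there is a unique $\kappa>0$ with $\mathbb E|A|^\kappa=1$, and $\mathbb E|A|^s<1$ for $0<s<\kappa$. We define $m_*$ by (1.2) and set
$$q=\tfrac12\min\{\kappa,1\},\qquad\rho=\mathbb E|A|^q<1,\qquad\Gamma_n(m)=\sum_{k<n}\alpha_k^{m\kappa}.$$

**Remark 3.1.** Every $\kappa>0$ can be realized: take $\lambda=1$ and $\delta=(\mathbb E|\zeta|^\kappa)^{-1/\kappa}$ with $\zeta\sim\mathcal N(0,1)$. For $\alpha_k=(k+1)^{-a}$ with $a>1$,
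$$m_*=\min\{d,\lfloor1/(a\kappa)\rfloor\},$$
so all values $0,\dots,d$ occur. The condition $(1-\lambda)^2+\delta^2<1/2$ of [12] implies $\kappa>2$, and therefore $m_*=0$. Geometric step sizes give $m_*=0$ for every $\kappa$.

## 4 Global consensus analysis

### 4.1 Upper bounds on the width of the swarm

Let $D^k_l=\max_{i,i'}|x^{i,k}_l-x^{i',k}_l|$. By (2.1) and (3.1),
$$\big|(x^{i,k+1}_l-x^{i',k+1}_l)-A^k_l(x^{i,k}_l-x^{i',k}_l)\big|\le2L\alpha_k.\tag{4.1}$$
We compare the widths with the $d$ independent, identically distributed processes
$$Y^0_l=\max_{l'}D^0_{l'},\qquad Y^{k+1}_l=|A^k_l|\,Y^k_l+2L\alpha_k.\tag{4.2}$$
Since $\bar x^k$ is a convex combination of the particles, (3.1) gives $|x^{i,k+1}_l-\bar x^k_l|\le|A^k_l|D^k_l+L\alpha_k$. Together with (4.1), this yields
$$D^k_l\le Y^k_l,\qquad|\bar x^{k+1}_l-\bar x^k_l|\le Y^{k+1}_l,\qquad|x^{i,k}_l-\bar x^0_l|\le\sum_{n=0}^kY^n_l.\tag{4.3}$$
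By the subadditivity of $t\mapsto t^q$, for $k\ge n$ we have
$$\mathbb E[(Y^k_l)^q\mid\mathcal F_n]\le\rho^{k-n}(Y^n_l)^q+C_0\alpha_n^q,\qquad C_0:=\frac{(2L)^q}{1-\rho}.\tag{4.4}$$

**Lemma 4.1.** *Let $\theta>0$ and $m\in[d]$. Let $p_k$ be the probability that $Y^k_l>\theta$ for at least $m$ indices $l$. Then $p_k\to0$ and*
$$\sum_{k=1}^np_k\le C(1+\Gamma_n(m)).$$
*Consequently, almost surely, for every $\theta>0$ and all large $k$, at most $m_*$ indices satisfy $Y^k_l>\theta$.*

*Proof.* Put $k'=\lfloor k/2\rfloor$. Iterating (4.2) gives
$$Y^k_l\le Y^{k'}_l\prod_{u=k'}^{k-1}|A^u_l|+2L\alpha_{k'}\sum_{u=0}^{k-k'-1}|A^{k-1}_l\cdots A^{k-u}_l|.$$
By (4.4), the first term has $q$-th moment at most $C\rho^{k/2}$. The second is stochastically dominated by $2L\alpha_{k'}R$, with $R$ as in Proposition 2.4. Thus $\mathbb P(Y^k_l>\theta)\le C(\rho^{k/2}+\alpha_{k'}^\kappa)$. Independence of the coordinates gives $p_k\le C(\rho^{mk/2}+\alpha_{k'}^{m\kappa})$, which proves the first two claims.

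If $m_*<d$, the last claim follows from the Borel–Cantelli lemma with $m=m_*+1$ and rational $\theta$. If $m_*=d$, it is trivial. ∎

### 4.2 Emergence of bursts

We first describe how a single coordinate is amplified. The proof uses Cramér's exponential change of measure.

**Lemma 4.2.** *Let $a_1,a_2,\dots$ be i.i.d. copies of $|A|$. Put $\Pi_u=a_1\cdots a_u$, $\Pi_0=1$ and $\tau=\inf\{u:\Pi_u\ge H\}$. There is $K\ge1$ such that, for every $H\ge2$, the event*
$$\tau\le K\log H,\qquad\sum_{u=0}^\tau\Pi_u\le KH,\qquad\sum_{u=0}^\tau\Pi_u^{-1}\le K\tag{4.5}$$
*has probability at least $\frac12(KH)^{-\kappa}$.*

*Proof.* Let $\mathbb Q$ make the $a_u$ i.i.d., with density $a^\kappa$ relative to their original law. Then $\rho':=\mathbb E_{\mathbb Q}a_1^{-q}=\mathbb E|A|^{\kappa-q}<1$, so $\mathbb Q(\Pi_u\le t)\le t^q(\rho')^u$. It follows that
$$\mathbb Q(\tau>K\log H)\le H^q(\rho')^{K\log H-1},\qquad\mathbb E_{\mathbb Q}\Big(\sum_{u\ge0}\Pi_u^{-1}\Big)^q\le\frac1{1-\rho'}.$$

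By the strong Markov property at the first visit, the expected number of visits of $\Pi_u$ to any interval $[t/e,t)$ is at most $U:=\sum_u\mathbb Q(\Pi_u\le e)<\infty$. Taking $t=He^{-i}$ and summing over $i\ge0$ gives $\mathbb E_{\mathbb Q}\sum_{u<\tau}\Pi_u\le2UH$. The event $\{u\le\tau\}$ depends only on $a_1,\dots,a_{u-1}$, so
$$\mathbb E_{\mathbb Q}\sum_{u=0}^\tau\Pi_u\le1+2UH\,\mathbb E|A|^{\kappa+1}.$$

By these bounds and Markov's inequality, there is $K$, independent of $H$, for which each condition in (4.5) fails with $\mathbb Q$-probability at most $1/6$. Let $E$ be the event (4.5). On $E$ we have $\Pi_\tau\le KH$, and therefore $\mathbb P(E)=\mathbb E_{\mathbb Q}[\Pi_\tau^{-\kappa}\mathbf 1_E]\ge\frac12(KH)^{-\kappa}$. ∎

Next we divide time into intervals on which the step size is nearly constant. For $j\ge1$, the set $\{k:2^{-j-1}<\alpha_k\le2^{-j}\}$ is a finite interval. Cut from it as many consecutive intervals of length $2j^2$ as possible, and call them *epochs of level $j$*. Number all epochs chronologically, and let epoch $\nu$ have starting time $s_\nu$ and level $j_\nu$. Given $m\in[d]$, its *weight* is
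$$w_\nu=j_\nu^2\,2^{-j_\nu m\kappa}.$$
Fewer than $2j^2$ indices are left over at level $j$, and only finitely many $\alpha_k$ exceed $1/2$. Since $\sum_jj^22^{-jm\kappa}<\infty$, we obtain
$$\sum_{\nu:\,s_\nu\le n}w_\nu\ge\tfrac12\Gamma_n(m)-C.\tag{4.6}$$

**Proposition 4.3.** *Let $b<N$ and $m\in[d]$, and suppose that $\beta=\infty$ or $m=1$. Let $x$ be regular, $z\in\mathcal C_m$ and $\varepsilon>0$. There are $r_0\in(0,\varepsilon]$, $c>0$ and $j_0$ with the following property. If $j_\nu\ge j_0$, then on the event that all particles lie in $\mathcal B_{r_0}(x)$ at time $s_\nu$,*
$$\mathbb P\Big(x^{i,k}\in\mathcal B_\varepsilon(x+z)\text{ for some }i\text{ and some }k\in(s_\nu,s_\nu+2j_\nu^2]\ \Big|\ \mathcal F_{s_\nu}\Big)\ge c\,w_\nu.$$

*Proof.* Condition on $\mathcal F_{s_\nu}$ and shift time so that $s_\nu=0$. Write $j=j_\nu$, $T=j^2$ and $\alpha=2^{-j}$. Then $\alpha/2<\alpha_k\le\alpha$ for $0\le k<2T$. All constants below are independent of $j$ and of the starting configuration.

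*Step 1: choice of constants.* Fix $I\subset[d]$ of size $m$ containing the support of $z$, and fix $S\subset[N]$ of size $b$. Define
$$\Delta^k_l=\min_{i\in S,\ i'\notin S}|x^{i,k}_l-x^{i',k}_l|.$$
By (4.1),
$$\Delta^{k+1}_l\ge|A^k_l|\Delta^k_l-2L\alpha.\tag{4.7}$$
By regularity and (2.1), there are $\gamma\in(0,L]$, $r\in(0,\varepsilon/4]$ and a set $\Sigma$ with $\mathbb P(\sigma_0\in\Sigma)>0$ such that
$$|g_l(y,s)|\ge\gamma\qquad\text{for }l\in[d],\ s\in\Sigma,\ \|y-x\|\le r.\tag{4.8}$$

In this proof, let $Y^0_l=2r_0$ and $Y^{k+1}_l=|A^k_l|Y^k_l+2L\alpha$. Then (4.3) still holds, and (4.4) holds with $\alpha$ in place of $\alpha_n$. In particular,
$$\mathbb E\Big(\sum_{k\le2T}Y^k_l\Big)^q\le\frac{(2r_0)^q}{1-\rho}+(2T+1)C_0\alpha^q.$$
Also, $\mathbb E(Y^t_l)^q\le2C_0\alpha^q$ for $t\ge T/2$ and large $j$, because $\rho^{j^2/2}=o(2^{-jq})$. Put $K_1=(8C_0)^{1/q}$. We can thus choose $r_0\le r/4$ and $j_0$ so that
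$$\mathbb P\Big(\sum_{k\le2T}Y^k_l>\frac r4\Big)\le\frac14,\qquad\mathbb P(Y^t_l>K_1\alpha)\le\frac14\quad(t\ge T/2).\tag{4.9}$$

With $K$ from Lemma 4.2, set
$$B=\frac{12LK}\gamma,\qquad h=\frac r{32BLK^2},\qquad H=\frac h\alpha,\qquad v=LKh.$$
Increase $j_0$ so that $H\ge2$, $K\log H+2\le T/2$ and $3L\alpha\le r/4$. For $T\le n<2T$, define the $\mathcal F_n$-measurable event
$$E_n=\Big\{\sum_{k\le n}Y^k_l\le\tfrac34r\text{ for all }l\in[d],\quad\Delta^n_l\ge v\text{ for all }l\in I\Big\}.$$

*Step 2: $\mathbb P(E_n)\ge c\alpha^{m\kappa}$.* We read the noise backward from time $n$, so that each coordinate determines its own starting time. For $l\in I$ and $T/2\le t\le n-3$, let $G_l(t)$ be the event that

- (a) $\sum_{k\le t}Y^k_l\le r/4$ and $Y^t_l\le K_1\alpha$;
- (b) $|A^t_l|\le\gamma/(4K_1)$ and $B\le|A^{t+1}_l|\le2B$;
- (c) the sequence $a_u=|A^{n-u}_l|$ has $\tau=n-t-2$ and satisfies (4.5).

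These three conditions involve disjoint sets of multipliers, so they are independent. By (4.9), condition (a) has probability at least $1/2$, and (b) has a fixed positive probability. The events (c) are disjoint for different $t$, and they cover all values of $\tau$ allowed in (4.5). Lemma 4.2 therefore gives
$$\sum_t\mathbb P(G_l(t))\ge c\alpha^\kappa.$$

For a family $(t_l)_{l\in I}$, consider the event on which

- $G_l(t_l)$ holds, $S_{t_l}=S$ and $\sigma_{t_l}\in\Sigma$ for every $l\in I$;
- $\sum_{k\le2T}Y^k_l\le r/4$ for every $l\notin I$.

Different families give disjoint events. The multipliers of different coordinates are independent of each other and of $(S_k,\sigma_k)_k$. The requirements on $(S_k,\sigma_k)_k$ have probability at least $\mathbb P(S_0=S,\sigma_0\in\Sigma)^m$, whether or not some of the $t_l$ coincide. Summing over all families, the union of these events has probability at least $c\alpha^{m\kappa}$.

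It remains to show that each of these events implies $E_n$. Fix $l\in I$ and write $t=t_l$. By (a) and (b),
$$Y^{t+1}_l\le3L\alpha,\qquad Y^{t+2}_l\le8BL\alpha.$$
Since $n-\tau=t+2$, for $0\le u\le\tau$ we get from (4.5) that
$$\Pi_uY^{n-u}_l=\Pi_\tau Y^{t+2}_l+2L\alpha\sum_{i=u}^{\tau-1}\Pi_i\le8BL\alpha\,KH=8BLKh.$$
Dividing by $\Pi_u$ and summing over $u$ gives $\sum_{k=t+2}^nY^k_l\le8BLK^2h=r/4$. Hence $\sum_{k\le n}Y^k_l\le3r/4$.

This bound now holds for every $l\in[d]$. By (4.3), all particles stay within distance $r$ of $x$ up to time $n$, so (4.8) applies at time $t$. At that time exactly the particles in $S$ take a gradient step. Thus
$$\Delta^{t+1}_l\ge\gamma\alpha_t-|A^t_l|Y^t_l\ge\gamma\alpha/4.$$
Iterating (4.7), we conclude that
$$\Delta^n_l\ge\Pi_\tau\frac{B\gamma\alpha}4-2L\alpha\sum_{u=0}^\tau\Pi_u\ge H\alpha(3LK-2LK)=v.$$

*Step 3: some $E_n$ occurs with probability at least $cT\alpha^{m\kappa}$.* Fix $l\in I$ and let $n<n'$. The event $E_n$ implies $Y^n_l\le r$, while $E_{n'}$ implies $Y^{n'}_l\ge v$. By (4.4), on $E_n$,
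$$\mathbb P(E_{n'}\mid\mathcal F_n)\le v^{-q}\big(\rho^{n'-n}r^q+C_0\alpha^q\big).$$
The sum of the right-hand side over $n'\in(n,2T)$ is bounded, since $T\alpha^q$ is bounded. Thus $X=\sum_{n=T}^{2T-1}\mathbf 1_{E_n}$ satisfies $\mathbb EX^2\le C\,\mathbb EX$. By the Cauchy–Schwarz inequality and Step 2,
$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge cT\alpha^{m\kappa}=c\,w_\nu.$$

*Step 4: reaching the target.* Let $n$ be the first time at which $E_n$ occurs. Then $\|\bar x^n-x\|\le r$, and $D^n_l\le r$ for all $l$. Moreover, some particle $i$ satisfies
$$|x^{i,n}_l-\bar x^n_l|\ge v/2\qquad\text{for all }l\in I.$$
Indeed, if $\beta=\infty$, take $i$ in whichever of $S$ and $[N]\setminus S$ does not contain the best particle. If $m=1$, one of the two extreme particles in the coordinate $l\in I$ will do.

Put $\xi_l=z_l/(x^{i,n}_l-\bar x^n_l)$ for $l\in I$, and $\xi_l=0$ otherwise. Then $\|\xi\|\le2\|z\|/v$. Since $A^n$ is a nondegenerate Gaussian vector independent of $\mathcal F_n$, the event $\|A^n-\xi\|\le1$ has conditional probability at least $c$. On that event, (3.1) gives
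$$\|x^{i,n+1}-x-z\|\le r+r+L\alpha<\varepsilon.\qquad∎$$

Let $\mathcal L$ be the union over $i\in[N]$ of the sets of cluster points of $\{x^{i,k}\}_k$. Given $m$, call a point $x$ *persistent* if, for every neighborhood $U$ of $x$, the epochs that start with all particles in $U$ have infinite total weight. A persistent point is a cluster point of $\{\bar x^k\}$.

**Lemma 4.4.** *Let $b<N$ and $1\le m\le m_*$, and suppose that $\beta=\infty$ or $m=1$. Almost surely:*

*(i) if $\{\bar x^k\}$ is bounded, then a persistent point exists;*

*(ii) $x+\mathcal C_m\subset\mathcal L$ for every regular persistent point $x$.*

*Proof.* (i) By (4.6), $\sum_\nu w_\nu=\infty$. By Lemma 4.1, there are numbers $\theta_k\to0$ with $\mathbb P(\max_lD^k_l>\theta_k)\to0$. Call epoch $\nu$ *narrow* if $\max_lD^{s_\nu}_l\le\theta_{s_\nu}$.

Among the first $n$ epochs, the fraction of the weight carried by those that are not narrow tends to zero in $L^1$. It therefore tends to zero almost surely along a subsequence. Hence the narrow epochs almost surely have infinite total weight.

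If $\{\bar x^k\}$ is bounded, compactness gives a point $x$ such that, for every neighborhood $U$ of $x$, the narrow epochs with $\bar x^{s_\nu}\in U$ have infinite weight. Since $\theta_k\to0$, this point is persistent.

(ii) Fix a rational $\varepsilon>0$ and $z\in\mathcal C_m$ with rational coordinates. Proposition 4.3 assigns a ball $\mathcal B_{r_0}(x')$, with $r_0=r_0(x')\le\varepsilon$, to every regular point $x'$. Countably many of these balls cover the regular points.

By Proposition 2.2, the following holds almost surely for all of these balls: if the epochs that start with all particles in the ball have infinite weight, then $\mathcal B_\varepsilon(x'+z)$ is visited infinitely often. A regular persistent point $x$ lies in one of the balls, so $\mathcal B_{2\varepsilon}(x+z)$ is visited infinitely often. Intersecting over the countably many pairs $(\varepsilon,z)$ and using that $\mathcal L$ is closed proves (ii). ∎

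### 4.3 Existence of the consensus point

**Theorem 4.5.** *Let $\beta\in(0,\infty]$. Then $\max_lD^k_l\to0$ in probability, and the following statements hold almost surely.*

*(i) If $b=N$, then $\max_lD^k_l\to0$ exponentially and the particles converge to a common point.*

*(ii) If $\sum_k\alpha_k^\kappa<\infty$, then $\max_lD^k_l\to0$. If in addition $\kappa\ne1$, the particles converge to a common point.*

*(iii) If $b<N$ and $\sum_k\alpha_k^\kappa=\infty$, the particles do not converge to a common regular point.*

*Proof.* Convergence in probability follows from Lemma 4.1.

(i) All particles take the gradient step, so (2.1) gives
$$D^{k+1}_l\le|A^k_l|D^k_l+L_g\alpha_k\max_{l'}D^k_{l'}.$$
Thus $V_k=\sum_l(D^k_l)^q$ satisfies $\mathbb EV_{k+1}\le(\rho+d(L_g\alpha_k)^q)\,\mathbb EV_k$. For any $\rho_1\in(\rho,1)$, it follows that $\sum_k\rho_1^{-k}V_k$ has finite expectation. This proves exponential decay. Furthermore,
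$$\|x^{i,k+1}-x^{i,k}\|\le\max_l(1+|A^k_l|)D^k_l+L\alpha_k.$$
The first term has summable $q$-th moments, so it is almost surely summable. Hence the particles converge, and their limits coincide.

(ii) The first claim is Lemma 4.1 with $m_*=0$. For the second, (4.2) gives
$$\sum_kY^k_l=Y^0_lR_0+2L\sum_k\alpha_kR_{k+1},\qquad R_k=\sum_{u\ge0}|A^k_l\cdots A^{k+u-1}_l|.$$
If $\kappa\ne1$, Proposition 2.4 yields $\mathbb E\min\{\alpha_kR_{k+1},1\}\le C\alpha_k^{\min\{\kappa,1\}}$, which is summable. Hence $\sum_kY^k_l<\infty$ almost surely, and (4.3) gives the claim.

(iii) Suppose that the particles converge to a regular point $x$. Apply Lemma 4.4 with $m=1$. A persistent point exists and must equal $x$. Then $x+e_1\in\mathcal L=\{x\}$, a contradiction. ∎

## 5 Almost sure convergence

In this section and the next, $\beta=\infty$. By (3.1), the best particle moves by at most $L\alpha_k$ at iteration $k$. Therefore
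$$\psi_k:=f(\bar x^k)+L^2\sum_{n\ge k}\alpha_n\quad\text{is nonincreasing.}\tag{5.1}$$
In particular, $f(\bar x^k)$ converges, and $\{\bar x^k\}$ stays in the compact set $\{f\le\psi_0\}$.

### 5.1 Convergence to $m_*$-optimal points

**Lemma 5.1.** *Let $x^\circ$ be a trap of order $m$. Let $r>0$ be so small that $x^\circ$ is the unique minimizer of $f$ on the closure of $\mathcal B_r(x^\circ)$. There is $\theta>0$ such that $y\in\mathcal B_r(x^\circ)$ whenever*
$$x\in\mathcal B_r(x^\circ),\qquad\max\{f(x),f(y)\}\le f(x^\circ)+\theta,\qquad\#\{l:|y_l-x_l|>\theta\}\le m.$$

*Proof.* Otherwise there are counterexamples $(x_n,y_n)$ for $\theta=1/n$. By Assumption 1, a subsequence converges to some $(x,y)$ with $f(x),f(y)\le f(x^\circ)$. The choice of $r$ forces $x=x^\circ$. Then $y-x^\circ\in\mathcal C_m$ and $\|y-x^\circ\|\ge r$, which contradicts Definition 2.1. ∎

**Theorem 5.2.** *Let $b<N$ and $m_*\ge1$. Almost surely, $\{\bar x^k\}$ has a cluster point $x_\infty$ such that $f(\bar x^k)\to f(x_\infty)$ and the following hold.*

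*(i) If $x_\infty$ is regular, then it is $m_*$-optimal.*

*(ii) If $x_\infty$ is regular and is a trap of order $m_*$, then $\bar x^k\to x_\infty$ and*
$$\mathcal L=x_\infty+\mathcal C_{m_*}.$$

*Proof.* Apply Lemma 4.4 with $m=m_*$, and let $x_\infty$ be a persistent point. By (5.1), $f(\bar x^k)\to f(x_\infty)$.

(i) Since $f(x^{i,k})\ge f(\bar x^k)$ for all $i$ and $k$, we have $f\ge f(x_\infty)$ on $\mathcal L$. By Lemma 4.4, $\mathcal L$ contains $x_\infty+\mathcal C_{m_*}$.

(ii) Take a small $r$ and the corresponding $\theta$ from Lemma 5.1. For all large $k$, we have $f(\bar x^k)\le f(x_\infty)+\theta$. By (4.3) and Lemma 4.1, for all large $k$ at most $m_*$ coordinates of $\bar x^{k+1}-\bar x^k$ exceed $\theta$ in absolute value.

The sequence $\bar x^k$ visits $\mathcal B_r(x_\infty)$ at arbitrarily late times, so by Lemma 5.1 it eventually stays there. Since $r$ is arbitrary, $\bar x^k\to x_\infty$. Finally, $|x^{i,k}_l-\bar x^k_l|\le Y^k_l$, so Lemma 4.1 gives $\mathcal L\subset x_\infty+\mathcal C_{m_*}$. The reverse inclusion was shown in (i). ∎

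For example, suppose that all points are regular, that $m_*=d$, and that $f$ has a unique global minimizer $x^*$. Then $\bar x^k\to x^*$ almost surely, with no bias from the difference interval. Each particle converges to $x^*$ in probability, yet the iterates are almost surely dense in $\mathbb R^d$.

**Remark 5.1.** Under the hypotheses of Lemma 2.6, the regularity of $x_\infty$ is automatic. For a constant interval $\sigma$, Theorem 5.2 says that either $x_\infty$ is $m_*$-optimal, or $f(x_\infty+\sigma e_l)=f(x_\infty)$ for some $l$. The second alternative cannot be dropped for arbitrary initial data, because particles that start together at a zero of $g(\cdot,\sigma)$ never move. The hypothesis $b<N$ is also needed. With a full batch, particles that start together stay together and travel a distance of at most $L\sum_k\alpha_k$.

### 5.2 Sharpness of the thresholds

**Theorem 5.3.** *Let $m\in[d]$, let $x^\circ$ be a trap of order $m-1$, and let $r,\theta$ be given for it by Lemma 5.1. Suppose that*
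$$\bar x^0\in\mathcal B_r(x^\circ),\qquad f(\bar x^0)\le f(x^\circ)+\frac\theta2,\qquad(L^2+2L)\sum_k\alpha_k\le\frac\theta2.\tag{5.2}$$
*Then, for all $n$,*
$$\mathbb P\big(\bar x^k\in\mathcal B_r(x^\circ)\text{ for all }k\le n\big)\ge e^{-C(1+\Gamma_n(m))}.$$
*For a given initial diameter, $C$ does not depend on $N$ or $b$. In particular, if $m>m_*$, then with positive probability $\bar x^k$ never leaves $\mathcal B_r(x^\circ)$.*

*Proof.* By (5.1) and (5.2), $f(\bar x^k)\le f(x^\circ)+\theta$ for all $k$. Let $F_k$ be the event that $Y^k_l>\theta$ for at most $m-1$ indices $l$. By (4.3) and Lemma 5.1, on $F_1\cap\dots\cap F_n$ the points $\bar x^0,\dots,\bar x^n$ lie in $\mathcal B_r(x^\circ)$.

The events $F_k$ are decreasing in the independent variables $|A^u_l|$, and $\mathbb P(F_k)=1-p_k$ in the notation of Lemma 4.1. For $k\ge1$ we have $p_k<1$, because $2L\alpha_{k-1}<\theta$ and the $|A^{k-1}_l|$ can be arbitrarily small. As $p_k\to0$, it follows that $\sup_{k\ge1}p_k<1$, and so $1-p_k\ge e^{-Cp_k}$. Proposition 2.3 and Lemma 4.1 now give
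$$\mathbb P(F_1\cap\dots\cap F_n)\ge\prod_{k=1}^n(1-p_k)\ge e^{-C(1+\Gamma_n(m))}.$$
The processes (4.2) involve neither $N$ nor $b$. ∎

Let $\mathfrak F_m$ be the class of functions that satisfy Assumption 1 for some $L$, are not constant on any axis-parallel segment, and have $\mathcal M_m=\arg\min f$. The last condition is void for $m=d$. It also holds when $f$ is a sum of functions of disjoint groups of at most $m$ variables, which is the structure studied in [5].

**Example 5.4.** For $m\in[d]$ and $\mu>0$, put $x^*=\mu(e_1+\dots+e_m)$ and
$$f_{m,\mu}(x)=\min\{\mu+2\|x\|_1,\ 2\|x-x^*\|_1\}.$$
This function is $2d$-Lipschitz and coercive, and it has slopes $\pm2$ along axis-parallel lines. Every point other than $0$ and $x^*$ can be improved by changing one coordinate, and $0$ can be improved by changing $m$ coordinates. Hence $f_{m,\mu}\in\mathfrak F_m$.

For $z\in\mathcal C_{m-1}$ we have $\|z-x^*\|_1\ge\mu$. Thus $0$ is a trap of order $m-1$, with value $f^*+\mu$. If $(r,\theta)$ is admissible in Lemma 5.1 for $\mu=1$, then $(\mu r,\mu\theta)$ is admissible for general $\mu$. Consequently, for any given step sizes, (5.2) holds when $\mu$ is large and the particles start near $0$.

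**Corollary 5.5.** *Let $b<N$, let $\sigma_0$ be uniform on an interval of positive length, and let $m\in[d]$. The following are equivalent.*

*(a) $\sum_k\alpha_k^{m\kappa}=\infty$.*

*(b) For every $f\in\mathfrak F_m$ and all initial points, $f(\bar x^k)\to f^*$ almost surely.*

*(c) For every $f\in\mathfrak F_m$ and all initial points, $f(\bar x^k)\to f^*$ in probability.*

*Proof.* If (a) holds, then $m_*\ge m$ and $\mathcal M_{m_*}\subset\mathcal M_m=\arg\min f$. Lemma 2.6 and Theorem 5.2 give (b), which implies (c). If (a) fails, then by Theorem 5.3 and Example 5.4, with positive probability $f_{m,\mu}(\bar x^k)\ge f^*+\mu$ for all $k$. So (c) fails. ∎

## 6 Probability of failure after $n$ iterations

**Theorem 6.1.** *In the setting of Corollary 5.5, let $f\in\mathfrak F_m$ and $\varepsilon>0$, and fix the initial points. There are $c,C>0$ such that, for all $n$,*
$$\mathbb P\big(f(\bar x^n)>f^*+\varepsilon\big)\le Ce^{-c\Gamma_n(m)}.$$
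*Conversely, for every $\varepsilon>0$ there are $f\in\mathfrak F_m$, initial points and $c',C'>0$ for which this probability is at least $c'e^{-C'\Gamma_n(m)}$ for all $n$.*

*Proof.* The lower bound follows from Theorem 5.3 and Example 5.4 with a large $\mu>\varepsilon$. For the upper bound, we may assume that $\Gamma_n(m)\to\infty$, so that there are infinitely many epochs.

*Step 1: uniform progress.* Let $\mathcal K=\{x:f^*+\varepsilon/2\le f(x)\le\psi_0\}$. For each $x\in\mathcal K$, choose $z\in\mathcal C_m$ with
$$h_x:=\tfrac14\big(f(x)-f(x+z)\big)>0.$$
Apply Proposition 4.3 with $h_x/L$ in place of $\varepsilon$, and let $r_x\le h_x/L$ be the resulting radius. Suppose that epoch $\nu$ starts with all particles in $\mathcal B_{r_x}(x)$ and that the target is reached. Then the best value drops by at least $2h_x$, so $\psi_{s_{\nu+1}}\le\psi_{s_\nu}-2h_x$ by (5.1).

Cover $\mathcal K$ by finitely many balls $\mathcal B_{r_x/2}(x)$. We obtain $r_1,h,c_1>0$ such that, for large $\nu$,
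$$\mathbb P(\psi_{s_{\nu+1}}\le\psi_{s_\nu}-h\mid\mathcal F_{s_\nu})\ge\pi_\nu:=c_1w_\nu\tag{6.1}$$
on the event that $\bar x^{s_\nu}\in\mathcal K$ and $\max_lD^{s_\nu}_l\le r_1$.

*Step 2: a Lyapunov function.* With $Y$ as in (4.2), define
$$V_\nu=\sum_l(Y^{s_\nu}_l/r_1)^q,\qquad Z_\nu=2^{(\psi_{s_\nu}-f^*)/h}\,\mathbf 1_{\{\psi_{s_\nu}>f^*+\varepsilon\}}.$$
The sequence $Z_\nu$ is bounded and nonincreasing. Choose $\nu_0$ so that, for $\nu\ge\nu_0$, (6.1) holds, $\pi_{\nu+1}\le\pi_\nu\le1$, $L^2\sum_{k\ge s_\nu}\alpha_k\le\varepsilon/2$, and
$$\mathbb E[V_{\nu+1}\mid\mathcal F_{s_\nu}]\le\tfrac18(V_\nu+1).$$
The last bound follows from (4.4), since $s_{\nu+1}-s_\nu\to\infty$.

Let $\nu\ge\nu_0$. If $Z_\nu>0$, then $\bar x^{s_\nu}\in\mathcal K$, and the probability in (6.1) is at least $\pi_\nu(1-V_\nu)$. Indeed, this follows from (6.1) when $V_\nu\le1$ and is trivial otherwise. A drop of $\psi$ by $h$ at least halves $Z_\nu$. Therefore
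$$\begin{aligned}
\mathbb E[Z_{\nu+1}(1+\pi_{\nu+1}V_{\nu+1})\mid\mathcal F_{s_\nu}]
&\le Z_\nu\Big(1-\frac{\pi_\nu}2(1-V_\nu)+\frac{\pi_\nu}8(V_\nu+1)\Big)\\
&=Z_\nu\Big(1-\frac38\pi_\nu+\frac58\pi_\nu V_\nu\Big)\\
&\le\Big(1-\frac38\pi_\nu\Big)Z_\nu(1+\pi_\nu V_\nu).
\end{aligned}$$
Iterating gives $\mathbb EZ_\nu\le C\exp(-c\sum_{\nu'<\nu}w_{\nu'})$.

*Step 3: conclusion.* For $n\ge s_{\nu_0}$, let $\nu$ be the last epoch with $s_\nu\le n$. If $f(\bar x^n)>f^*+\varepsilon$, then $Z_\nu\ge1$ by (5.1). Markov's inequality, (4.6) and the boundedness of the weights give the upper bound. The finitely many smaller $n$ are covered by increasing $C$. ∎

For instance, take $N=2$, $b=1$ and $\alpha_k=(k+1)^{-2}$, and choose $\lambda,\delta$ as in Remark 3.1 with $\kappa=1/(4d)$. These parameters depend only on $d$. For every $f\in\mathfrak F_d$, they give a failure probability of at most $Ce^{-c\sqrt n}$.

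## 7 Conclusion

Restricting the gradient step to a mini-batch changes the long-time behavior of CBO with common noise. The swarm keeps exploring $m$ coordinates at once precisely when $\sum_k\alpha_k^{m\kappa}$ diverges. This criterion determines which local minimizers can trap the best particle, and the partial sums of the same series give the order of the logarithm of the worst-case failure probability.

The optimization results are proved for $\beta=\infty$, and their constants have not been estimated in terms of $d$ or $\varepsilon$. For a constant difference interval and generic data, we have not determined whether the nonregular limit points of Remark 5.1 can occur with positive probability.
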